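\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Inner Bound on the Secrecy Capacity\\ of Broadcast Channels with RMSI and Transmitter CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows the channel state non-causally sends two messages over a discrete memoryless broadcast channel while an eavesdropper listens. Each legitimate receiver already knows the message meant for the other. For finite alphabets, a randomized encoder and vanishing leakage per channel use, we give a short, self-contained proof of the inner bound $R_j\le I(V;Y_j)-\max\{I(V;S),I(V;Z)\}$ stated by Pakravan, Ahmadzadeh and Hodtani. We enlarge the state and the eavesdropper's output until they leave almost the same uncertainty about $V$. The eavesdropper can then be analyzed as a third receiver, and one decoding estimate gives both reliability and secrecy. No typical sets, bins, covering lemma or approximation of distributions are needed. The same authors also state a matching outer bound. That statement is false, even for degraded channels, as an example of Sima and Chen already shows. We include a short counterexample, and we prove that the inner bound is tight for degraded channels whose legitimate receivers both observe the state.
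\end{abstract}

\section{Introduction}

The broadcast channel (BC) of Cover \cite{cover} models one transmitter serving several receivers. Three refinements of it meet in this paper. The first is non-causal channel state information (CSI) at the transmitter, for which Gel'fand and Pinsker \cite{gp} found the single-user capacity. The second is secrecy from an eavesdropper, introduced by Wyner \cite{wyner} and extended by Csisz\'ar and K\"orner \cite{ck}. Chen and Vinck \cite{cv} combined these two and obtained the single-user rate $I(V;Y)-\max\{I(V;S),I(V;Z)\}$.

The third refinement is receiver message side information (RMSI). It is exploited by indexing the codebook with both messages and letting each receiver search only the part consistent with what it knows \cite{ks}. RMSI was studied with an eavesdropper in \cite{wsb}, and with CSI in \cite{os,sc}. Pakravan, Ahmadzadeh and Hodtani \cite{pah} consider all three features together. Their main coding theorem, \cite[Theorem~1]{pah}, says that the two receivers can attain their Chen--Vinck rates simultaneously.

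The usual proofs of such rates need separate tools for reliability and secrecy. In \cite{cv,pah}, a codebook is divided into bins and sub-bins, and covering, packing and equivocation are analyzed by typicality. Goldfeld, Cuff and Permuter \cite{gcp} use a likelihood encoder and a soft-covering lemma, and then compare the true distribution with an idealized one. They obtain semantic security and a better single-user rate. The random binning method \cite{osrb} combines Slepian--Wolf decoding with an approximate independence theorem, and also transfers the result between two distributions. Without secrecy there is a much shorter route: Li and Anantharam \cite{la}, building on \cite{le}, derive the Gel'fand--Pinsker theorem from their Poisson matching lemma alone. They treat the wiretap channel separately, through resolvability; see \cite{ll} for compound wiretap channels.

We show that the Gel'fand--Pinsker code of \cite{la} is already secure once its state is suitably enlarged. The contributions are the following, all for finite alphabets, randomized encoding and the weak secrecy criterion of \cite{pah}.
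\begin{itemize}
\item We prove \cite[Theorem~1]{pah} in full. The proof uses one elementary lemma on exponential random variables, which we prove, together with the law of large numbers and Fano's inequality. The same argument gives the inner bound for non-complementary RMSI.
\item We explain why the capacity claim of \cite{pah} cannot be proved: its outer bounds, Theorems~2 and~4 there, are false. For Theorem~2 this already follows from \cite[Proposition~4]{sc}. We give a self-contained variant of that example which refutes both.
\item We show that the inner bound is the secrecy capacity region when the channel is degraded and both legitimate receivers observe the state.
\end{itemize}

The code and the lemma are the finite-alphabet forms of those in \cite{la}, and the lemma's computation also appears in \cite{mj,as}. Bounding leakage by letting an informed eavesdropper decode is Wyner's idea \cite{wyner}. Adjusting an entropy with an erasure channel is a standard device, and a formal analogy between the state and the eavesdropper is developed in \cite{gpe}. What is new here, to our knowledge, is the reduction in \eqref{level} and \eqref{leak}, which makes secrecy a consequence of the decoding estimate.

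Section~II fixes the models. Section~III contains the inner bounds and the counterexample. Section~IV treats receivers that observe the state, and Section~V concludes. We do not consider the Gaussian results of \cite{pah}.

\section{Channel Models and Definitions}

\subsection{Channel Models}

All alphabets, including those of auxiliary variables, are finite, and logarithms are to base~$2$. The states $S^n$ are i.i.d.\ with law $p(s)$, and the transmitter knows them in advance. The channel $p(y_1,y_2,z|x,s)$ is memoryless. Receiver $j$ observes $Y_j^n$, and the eavesdropper observes $Z^n$. The channel is \emph{degraded} if $(X,S)-Y_1-Y_2-Z$ is a Markov chain; we assume this only where stated. The message pair $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$ and independent of $S^n$.

\textbf{Model 1: Complementary RMSI.} Receiver 1 knows $M_2$, and receiver 2 knows $M_1$.

\textbf{Model 2: Non-Complementary RMSI.} Receiver 1 knows neither message, and receiver 2 knows $M_1$.

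\subsection{Definitions}

\textbf{Definition 1:} A code of length $n$ consists of an encoder, which produces $X^n$ from $(M,S^n)$, and two decoders, which estimate $M_j$ from $Y_j^n$ and the side information of receiver $j$. As in the scheme of \cite{pah}, the encoder may use private randomness. We write $P_e$ for the probability that at least one decoder errs.

\textbf{Definition 2:} A pair $(R_1,R_2)\in\mathbb R_+^2$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{equation}\label{def}
\tfrac1n\log|\mathcal M_j|\ge R_j-\delta\quad(j=1,2),\qquad P_e\le\delta,\qquad \tfrac1n I(M;Z^n)\le\delta .
\end{equation}
The \emph{secrecy capacity region} is the set of achievable pairs.

Condition \eqref{def} gives $\frac1nH(M_j|Z^n)\ge R_j-2\delta$ and $\frac1nH(M_1,M_2|Z^n)\ge R_1+R_2-3\delta$. These are the individual and joint secrecy requirements of \cite[Definition~4]{pah}.

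\section{Main Results}

\textbf{Theorem 1.} In Model 1, for any distribution $p(s)p(v|s)p(x|v,s)p(y_1,y_2,z|x,s)$, every pair $(R_1,R_2)\in\mathbb R_+^2$ with
\begin{equation}\label{inner}
R_j\le I(V;Y_j)-\max\{I(V;S),I(V;Z)\},\qquad j=1,2,
\end{equation}
is achievable.

\textbf{Proof.} Let $h=\min\{H(V|S),H(V|Z)\}$, so that \eqref{inner} reads $R_j\le h-H(V|Y_j)$. If $h=0$, both rates are zero and there is nothing to prove. Otherwise fix $0<\epsilon<h$, and take $|\mathcal M_j|=\lceil 2^{n(R_j-\epsilon)}\rceil$.

\textbf{Leveling the State and the Eavesdropper:} Append to $S$ a symbol that equals $V$ with probability $\theta$ and is an erasure otherwise, according to an independent coin. This multiplies $H(V|S)$ by $1-\theta$. Do the same to $Z$ with a second independent coin. Suitable choices of the two probabilities give variables $T$, containing $S$, and $Y_3$, containing $Z$, such that
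\begin{equation}\label{level}
H(V|T)=h,\qquad H(V|Y_3)=h-\epsilon .
\end{equation}
The transmitter will use $T$ as its state. We also introduce, for the analysis only, a receiver~3 that observes $Y_3^n$ and knows both messages. Below, $p(v^n|t^n)$ and $p(v^n|y_j^n)$ denote products of the single-letter conditional laws.

\textbf{Random Codebook:} The codebook $\mathcal C=(\xi_a)$ consists of independent exponential variables of mean $1$, one for each $a=(m,v^n)$ in the finite set $(\mathcal M_1\times\mathcal M_2)\times\mathcal V^n$. It is independent of $(M,S^n)$. For a probability mass function $f$ on this set, let
\[
K_f=\argmin_{a:\,f(a)>0}\ \xi_a/f(a).
\]
Ties have probability zero.

\textbf{Lemma 1} (finite form of the matching lemma of \cite{la})\textbf{.} For probability mass functions $f,g$ and any $a$ with $f(a)>0$,
\[
\Pr\{K_f=a\}=f(a),\qquad \Pr\{K_g=a\mid K_f=a\}\ge\frac{g(a)}{f(a)+g(a)} .
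\]

\emph{Proof of Lemma 1.} We may assume $g(a)>0$. Put $\lambda_b=\max\{f(b)/f(a),\,g(b)/g(a)\}$, so that $\lambda_a=1$. The event $K_f=K_g=a$ says that $\xi_b>\lambda_b\xi_a$ for all $b\ne a$. Its probability is
\[
\int_0^\infty e^{-u}\prod_{b\ne a}e^{-\lambda_bu}\,du=\frac1{\sum_b\lambda_b}.
\]
For $g=f$ this equals $f(a)$. In general $\sum_b\lambda_b\le 1/f(a)+1/g(a)$, and dividing the probability by $f(a)$ gives the second claim. \hfill$\square$

\textbf{Encoding:} The transmitter privately draws $T^n$ from $\prod_i p(t_i|S_i)$. It then selects
\[
(M,V^n)=K_f,\qquad f(m,v^n)=\mathbf 1\{m=M\}\,p(v^n|T^n),
\]
and sends $X^n$ drawn from $\prod_i p(x_i|V_i,S_i)$. The sequence $Y_3^n$ is formed from $(V^n,Z^n)$ with fresh coins. With the codebook regarded as random, the construction has two properties.
\begin{itemize}
\item[(a)] The tuples $(T_i,V_i,Y_{1,i},Y_{2,i},Y_{3,i})$ are exactly i.i.d.\ with the single-letter law. Indeed, $V^n$ has law $p(v^n|T^n)$ given $(M,T^n)$, by Lemma~1.
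\item[(b)] The pair $G=(M,\mathcal C)$ is independent of $T^n$, and $G-(T^n,V^n)-Y_j^n$ is a Markov chain for $j=1,2,3$.
\end{itemize}

\textbf{Decoding:} Receiver $j$ knows that $M$ lies in the list $\mathcal L_j$, where
\[
\mathcal L_1=\mathcal M_1\times\{M_2\},\qquad \mathcal L_2=\{M_1\}\times\mathcal M_2,\qquad \mathcal L_3=\{M\}.
\]
It estimates $(M,V^n)$ by $K_{g_j}$, where $g_j(m,v^n)=\mathbf 1\{m\in\mathcal L_j\}\,p(v^n|Y_j^n)/|\mathcal L_j|$. A legitimate receiver with $R_j=0$ has nothing to decode, and we ignore it. Every remaining receiver, including receiver~3, satisfies
\begin{equation}\label{gap}
\lim_{n\to\infty}\tfrac1n\log|\mathcal L_j|<H(V|T)-H(V|Y_j),
\end{equation}
by \eqref{inner} and \eqref{level}.

\textbf{Analysis of Probability of Error:} Condition on $(M,T^n,V^n,Y_j^n)$. This fixes $f$ and $g_j$, and by (b) it conditions the codebook only on the event $K_f=(M,V^n)$. Lemma~1 therefore gives
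\begin{equation}\label{err}
\Pr\{K_{g_j}=(M,V^n)\}\ \ge\ \E\left[\left(1+|\mathcal L_j|\,\frac{p(V^n|T^n)}{p(V^n|Y_j^n)}\right)^{-1}\right].
\end{equation}
By (a) and the law of large numbers, $\frac1n\log\frac{p(V^n|T^n)}{p(V^n|Y_j^n)}$ tends in probability to $H(V|Y_j)-H(V|T)$. By \eqref{gap} and bounded convergence, the right side of \eqref{err} tends to~$1$.

\textbf{Equivocation Computation:} We have just shown that receiver~3 recovers $V^n$ from $(G,Y_3^n)$ with vanishing error probability. Fano's inequality gives $H(V^n|G,Y_3^n)=o(n)$. Hence
\begin{align}
I(M;Z^n|\mathcal C)\le I(G;Y_3^n)&=I(G;V^n,Y_3^n)-I(G;V^n|Y_3^n)\notag\\
&\le I(G;V^n|T^n)-I(G;V^n|Y_3^n)\notag\\
&\le H(V^n|T^n)-H(V^n|Y_3^n)+o(n)=n\epsilon+o(n).\label{leak}
\end{align}
The second line uses (b), which gives $I(G;V^n,Y_3^n)\le I(G;V^n,T^n)=I(G;V^n|T^n)$. The final equality uses (a) and \eqref{level}.

Thus the average over codebooks of $P_e+\frac1nI(M;Z^n)$ is at most $\epsilon+o(1)$. For every large $n$, some fixed codebook makes this sum at most $2\epsilon$, and so satisfies \eqref{def} with $\delta=2\epsilon$. Since $\epsilon$ can be arbitrarily small, the theorem follows. \hfill$\square$

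\textbf{Remark 1:} The variable $T$ takes the place of the sub-bins. In effect, the transmitter privately fixes a random fraction of the symbols of $V^n$ before it consults the codebook. If $I(V;S)\ge I(V;Z)$, that fraction is zero, and the unmodified Gel'fand--Pinsker code is secure.

We turn to the outer bounds of \cite{pah}. Theorem~2 there asserts that every achievable pair of Model~1 satisfies \eqref{inner} for some $V$. Theorem~4 there asserts the same of $(R_1+R_2,R_2)$ in Model~2. Both add further sum-rate constraints, which will not matter. The following example is a binary variant of the memory with stuck cells in \cite[Proposition~4]{sc}.

\textbf{Theorem 2.} There is a degraded channel for which $(\frac32,1)$ is achievable in Model~1 and $(\frac12,1)$ is achievable in Model~2, while $(\frac32,1)$ lies outside the closed convex hull of the union of the regions \eqref{inner}. Consequently, Theorems~2 and~4 of \cite{pah} are false.

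\textbf{Proof.} Let $S$ be uniform on $\{0,1\}$, and let $X=(A,B)\in\{0,1\}^2$. Put
\[
D=BS,\qquad Y_1=(A,D),\qquad Y_2=A,\qquad Z=0 .
\]
This channel is degraded, and secrecy is automatic.

Apply Theorem~1 with a single message to the channel from $B$ to $D$, taking $B$ uniform and independent of $S$, and $V=D$. It delivers rate $H(D|S)=\frac12$ to receiver~1. Sending $M_2$ uncoded in $A^n$ then achieves $(\frac12,1)$ in Model~2. In Model~1, let $A^n$ instead be the sum modulo $2$ of $M_2$ and $n$ further bits of $M_1$. This achieves $(\frac32,1)$.

Now suppose that $(R_1,R_2)$ satisfies \eqref{inner} for some $V$. Then
\begin{equation}\label{two}
R_1\le 1+I(V;D),\qquad I(V;S)\le 1-R_2 .
\end{equation}
Let $\tau=\Pr\{D=1|V\}$ and $\sigma=\Pr\{S=1|V\}$, so that $\tau\le\sigma$ and $\E\sigma=\frac12$. By concavity, the binary entropy function satisfies $H_b(u)\ge2\min\{u,1-u\}=2u-4(u-\frac12)^+$. Therefore
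\[
H(D|V)\ge 2\E\tau-4\E\bigl(\sigma-\tfrac12\bigr)^+=2\E\tau-2\E\bigl|\sigma-\tfrac12\bigr|\ge 2\E\tau-\sqrt{2I(V;S)},
\]
where the last step is Pinsker's inequality. Also $H(D)=H_b(\E\tau)$, and $\max_u[H_b(u)-2u]=\log\frac54$. Combining these facts with \eqref{two} gives
\[
R_2\le1,\qquad R_1\le\log\tfrac52+\sqrt{2(1-R_2)} .
\]
These inequalities define a closed convex set. It excludes $(\frac32,1)$ because $\log\frac52<\frac32$. \hfill$\square$

\textbf{Remark 2:} The converse argument in \cite{pah} treats $S_i$ as independent of a tuple containing $Y_2^{i-1}$ and $Z_{i+1}^n$. In general these outputs depend on $S_i$, because the encoder knows $S_i$ in advance.

\textbf{Theorem 3.} In Model~2, a pair $(R_1,R_2)\in\mathbb R_+^2$ is achievable whenever $(R_1+R_2,R_2)$ satisfies \eqref{inner} for some distribution as in Theorem~1.

\textbf{Proof.} In the proof of Theorem~1, take $\mathcal L_1=\mathcal M_1\times\mathcal M_2$. Condition \eqref{gap} still holds, and nothing else changes. \hfill$\square$

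\textbf{Remark 3:} For a degraded channel, $I(V;Y_1)\ge I(V;Y_2)$. Theorem~3 then contains the region $R_1+R_2\le I(V;Y_2)-\max\{I(V;S),I(V;Z)\}$ of \cite[Theorem~3]{pah}.

\section{A Case in Which the Inner Bound Is Tight}

The capacity claim of \cite{pah} for Model~1 does hold when the legitimate receivers see the state. The single-receiver form of the next result is contained in Chia and El Gamal \cite[Theorem~3]{ce}, and the converse is the standard one.

\textbf{Theorem 4.} Suppose that the channel is degraded and that $S$ is a function of $Y_1$ and also a function of $Y_2$. Then the secrecy capacity region of Model~1 is the union of the regions \eqref{inner}. It consists of the pairs in $\mathbb R_+^2$ that satisfy, for some $p(x|s)$,
\begin{equation}\label{cap}
R_j\le\min\{I(X;Y_j|S),\ I(X,S;Y_j|Z)\},\qquad j=1,2 .
\end{equation}

\textbf{Proof.} Under the two hypotheses, \eqref{inner} with $V=(X,S)$ is exactly \eqref{cap}. So Theorem~1 gives achievability.

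Conversely, take a code satisfying \eqref{def}. Fano's inequality gives
\[
(1-\delta)\log|\mathcal M_j|-1\le I(M_j;Y_j^n|M_{3-j})\le I(M;Y_j^n).
\]
Since $M$ is independent of $S^n$ and the channel is memoryless,
\begin{align*}
I(M;Y_j^n)&\le I(M;Y_j^n|S^n)\le\sum_{i=1}^n I(X_i;Y_{j,i}|S_i),\\
I(M;Y_j^n)&\le n\delta+I(M;Y_j^n|Z^n)\le n\delta+\sum_{i=1}^n I(X_i,S_i;Y_{j,i}|Z_i).
\end{align*}
Let $Q$ be an independent uniform time index, and let $(S,X,Y_1,Y_2,Z)$ be the symbols at time $Q$. Because $Q-(X,S)-(Y_1,Y_2,Z)$ is a Markov chain, the two sums are at most $nI(X;Y_j|S)$ and $nI(X,S;Y_j|Z)$, respectively. The law $p(x|s)$ obtained in this way is the same for both values of $j$. Letting $n\to\infty$ and $\delta\to0$, and using compactness of the set of such laws, gives \eqref{cap}. \hfill$\square$

\section{Conclusion}

For finite alphabets and weak secrecy, the inner bounds of \cite{pah} follow from one decoding estimate applied to three receivers, once the state and the eavesdropper's output have been leveled. The outer bounds stated there fail on a degraded channel. For complementary RMSI, the inner bound is tight when the channel is degraded and both legitimate receivers observe the state. We have not determined the secrecy capacity region of the general degraded channel with CSI at the transmitter only.

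\end{document}
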